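# Graph Neural Tangent Kernel: Sharp Convergence Rates on Sparse Graphs at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural tangent kernels (GNTKs) describe how graph neural networks (GNNs) learn, and Krishnagopal and Ruiz (2023) identified the graphon NTK (WNTK) as their limit on dense graphs. We determine the rate of this convergence jointly in the degree of the graph and the width of the network. Consider a randomly initialized ReLU GNN of fixed depth and width $F$, on a graph sampled from an arbitrary graphon with degree parameter $d\ge1$. We prove that the Hilbert–Schmidt distance from its GNTK to the WNTK with the same weights is $O(d^{-1/2}+d^{-1/4}F^{-1/2})$, and that the distance to the infinite-width WNTK is $O(d^{-1/2}+F^{-1/2})$. Both rates are attained on Erdős–Rényi graphs. They require no regularity of the graphon and no relation between the width and the number of nodes. We further prove that the same upper bounds hold for the whole spectrum, and that the GNTK stays near its limit during gradient descent at a width independent of the graph size. At fixed weights, we prove trace-norm convergence, which for the ReLU holds for almost all weights but not for all.

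## 1. Introduction

Social networks, citation databases and recommender systems give rise to graphs with very many nodes and comparatively few edges per node. GNNs are a standard tool for learning on such graphs. Since their parameters do not depend on the number of nodes, one would like to predict how a GNN learns on a large graph by studying a smaller one.

The learning dynamics of a neural network are governed by its neural tangent kernel (NTK), which becomes deterministic as the width grows (Jacot et al., 2018; Du et al., 2019). A GNN has a second large parameter, the size of the graph. Krishnagopal and Ruiz (2023) studied it using graphons, the limit objects of dense graphs (Lovász, 2012). Their main theorem states that, for fixed weights and a Lipschitz activation, the GNTK converges to the WNTK in operator norm.

That theorem leaves three issues open. First, its error bound involves the $L^2$ distance between graph and graphon, which does not vanish for unweighted graphs unless the graphon is $\{0,1\}$-valued, and sparse graphs are not covered. Second, the kernel contains the derivative of the activation, which is discontinuous for the ReLU. Third, the width is fixed, although the kernel is most informative for wide networks. The survey of Ayday et al. (2026, Sec. 5) notes that existing guarantees fix either the width or the graph size, and poses the rate of the joint limit as an open problem.

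### 1.1 Contributions

Our main contribution is a bound on the distance between the GNTK and the WNTK at every width $F\ge1$ (Thm. 5.2). If the graph is $\epsilon$-close to the graphon, the distance is $O(\epsilon+\sqrt{\epsilon/F})$ for the ReLU and $O(\epsilon)$ for smooth activations. For sparse random graphs one can take $\epsilon=d^{-1/2}$, however slowly $d$ grows. We then prove the rate $O(\epsilon+F^{-1/2})$ for the joint limit (Thm. 5.3), which answers the question of Ayday et al. for ReLU networks with polynomial graph filters. Both ReLU rates are optimal (Thm. 6.1).

We also settle the fixed-weight problem (Thm. 5.1). Convergence holds in trace norm under strong convergence of the graph operators alone, but for the ReLU a null set of weights has to be excluded (Sec. 6.1). Finally, we derive consequences for gradient descent (Cor. 5.4) and for the spectrum (Thm. 5.5).

## 2. Related Work

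**Neural tangent kernels.** For fully connected ReLU networks, Arora et al. (2019) proved concentration of the NTK at rate $F^{-1/4}$. Buchanan et al. (2021) reached $F^{-1/2}$ up to logarithms by tracking angles between features; see also Terjék and González-Sánchez (2025). In a GNN, one kernel entry depends on the features of arbitrarily many nodes, so these arguments do not directly give bounds independent of the graph size. Our analysis of training builds on the sign-counting argument of Allen-Zhu et al. (2019).

**Graphons and size generalization.** Convergence of GNN outputs was established by Ruiz et al. (2020). On sparse random graphs with $d\gtrsim\log n$, outputs converge at rate $d^{-1/2}$ (Keriven et al., 2020; Keriven and Viegas, 2026). We show that the ReLU tangent kernel can converge strictly more slowly, unless $F\gtrsim\sqrt d$.

**Graphon limits of gradients and kernels.** The closest work is Krishnagopal and Ruiz (2023), whose WNTK we use. Tieu et al. (2024) proved an analogue for temporal graphs. Cerviño et al. (2023) compared graph and graphon gradients under smoothness conditions. Yan et al. (2026) treated graph neural ODEs on sparse random graphs, with rate $d^{-1/2}$ up to logarithms for trajectories. Their gradient bounds require additional smoothness of the activation, and their constants depend on the width. To our knowledge, no earlier work gives a width-uniform rate or a matching lower bound for GNTK convergence.

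## 3. Graph and Graphon Neural Networks

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. The operator, Hilbert–Schmidt and trace norms satisfy $\|\cdot\|_{\rm op}\le\|\cdot\|_{\rm HS}\le\|\cdot\|_{\rm tr}$. We identify a kernel on $[0,1]^2$ with its integral operator.

### 3.1 Graph Neural Networks

An $n$-node graph $\mathbf G_n$ is represented by a symmetric nonnegative matrix $\mathbf A_n$. For a dense graph with edge weights $w(i,j)\in[0,1]$, we take $[\mathbf A_n]_{ij}=w(i,j)/n$. A GNN with $L$ layers and filters of order $K$ computes

$$\mathbf X_{l,n}=\sigma\Big(F_{l-1}^{-1/2}\sum_{k=0}^{K-1}\mathbf A_n^k\mathbf X_{l-1,n}\mathbf H_{l,k}^\top\Big),$$

with input dimension $F_0$ and widths $F_1=\dots=F_L=F$. The activation $\sigma$ is 1-Lipschitz, and $\sigma'$ is a fixed Borel version of its derivative with $|\sigma'|\le1$. For the ReLU, $\sigma'=1_{(0,\infty)}$. We put $\mathbf H_l=[\mathbf H_{l,0},\dots,\mathbf H_{l,K-1}]$ and collect all weights in a vector $\mathcal H$.

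### 3.2 Graphon Neural Networks

A graphon is a symmetric measurable map $\mathbf W:[0,1]^2\to[0,1]$. It acts on signals by $TY(u)=\int\mathbf W(u,w)Y(w)\,\mathrm dw$. Given $X_0=X:[0,1]\to\mathbb R^{F_0}$, the graphon neural network (WNN) is

$$Z_l=F_{l-1}^{-1/2}\,(T^kX_{l-1})_{0\le k<K},\qquad U_l=\mathbf H_lZ_l,\qquad X_l=\sigma(U_l).\tag{1}$$

Its output is the first coordinate $f=U_{L,1}$. The other rows of $\mathbf H_L$ do not affect $f$ and are kept for symmetry.

Let $I_1,\dots,I_n$ be the equipartition of $[0,1]$ into intervals. A graph induces the kernel $\mathbf W_n=n[\mathbf A_n]_{ij}$ on $I_i\times I_j$, with operator $T_n$, and a node signal induces a step function $X_n$. The GNN is then network (1) built from $(T_n,X_n)$.

### 3.3 Graphs Close to a Graphon

We compare a graph with a graphon through a measurable *alignment* $\tau:[0,1]\to[0,1]$, and write $Y^\tau(u,v)=Y(\tau(u),\tau(v))$. Our quantitative results concern two signals $X,X'$ with $|X|,|X'|\le1$, in either of the following settings.

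**(A) $\epsilon$-close graphs.** The graph, its signals and $\tau$ may be random. The row sums of $\mathbf A_n$ are at most 2, and $|X_n|,|X_n'|\le1$. Both $\mathbb E\|X_n-X^\tau\|_{L^2}^2$ and $\mathbb E\|X'_n-X'^\tau\|_{L^2}^2$ are at most $\epsilon^2$. Finally,

$$\mathbb E\|T_nY^\tau-(TY)^\tau\|^2_{L^2([0,1]^2)}\le\epsilon^2\sup|Y|^2\tag{2}$$

for every deterministic bounded measurable $Y$ from $[0,1]^2$ to a separable Hilbert space. The operators act on the first variable.

Every deterministic dense graph with signals bounded by one satisfies (A) with $\tau=\mathrm{id}$ and

$$\epsilon=\max\{\|T_n-T\|_{\rm op},\ \|X_n-X\|_{L^2},\ \|X_n'-X'\|_{L^2}\}.$$

**(B) Sparse random graphs.** Let $1\le d\le n$, and draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Join each pair $i\ne j$ independently with probability $(d/n)\mathbf W(u_i,u_j)$, and let $\mathbf A_n$ be the adjacency matrix divided by $d$. Node $i$ carries the signals $X(u_i)$ and $X'(u_i)$. We set $\tau=u_i$ on $I_i$ and $\epsilon=d^{-1/2}$.

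## 4. Graph and Graphon Neural Tangent Kernels

A prime on a network quantity means that it is computed from the input $X'$.

### 4.1 Kernels at Finite Width

Let $J_l(u)$ and $N_l(u)$ be the Jacobians of $U_l(u)$ and $Z_l(u)$ with respect to $\mathcal H$, as computed by backpropagation. With $D_l=\operatorname{diag}\sigma'(U_l)$,

$$N_1=0,\qquad J_l=V_l+\mathbf H_lN_l,\qquad N_{l+1}=F^{-1/2}\big(T^k(D_lJ_l)\big)_{0\le k<K},\tag{3}$$

where $V_l$ is the linear map $\dot{\mathcal H}\mapsto\dot{\mathbf H}_lZ_l$. The gradient $\nabla f$ is the first row of $J_L$, and the WNTK is

$$\Theta(u,v)=\langle\nabla f(u),\nabla f'(v)\rangle.$$

The same construction on $(T_n,X_n,X_n')$ gives the GNTK $\Theta_n$. In setting (B), $\|\Theta_n-\Theta^\tau\|_{\rm HS}^2$ is the mean squared difference between the entries of the GNTK matrix and the values $\Theta(u_i,u_j)$.

Krishnagopal and Ruiz write their kernel for $F_0=F=1$ and the output $\sigma(U_{L,1})$. Thm. 5.1 and the trace-norm bounds of Thm. 5.2 also hold for that output.

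### 4.2 Kernel at Infinite Width

Let $\mathcal A=\sum_{k<K}T^k\otimes T^k$, acting on functions of $(u,v)$. Set $\bar\Sigma_1=\bar\Theta_1=\langle Z_1(u),Z_1'(v)\rangle$ and

$$\bar\Sigma_{l+1}=\mathcal A\,\mathbb E[\sigma(\xi)\sigma(\xi')],\qquad\bar\Theta_{l+1}=\bar\Sigma_{l+1}+\mathcal A\big(\bar\Theta_l\,\mathbb E[\sigma'(\xi)\sigma'(\xi')]\big).\tag{4}$$

At $(u,v)$, the pair $(\xi,\xi')$ is centered Gaussian with covariance $\bar\Sigma_l(u,v)$. Its variances are $\bar\Sigma_l(u,u)$ computed from $(X,X)$ and $\bar\Sigma_l(v,v)$ computed from $(X',X')$. This is the graphon form of the recursion of Du et al. (2019), and we write $\bar\Theta=\bar\Theta_L$.

## 5. Graph NTK Converges to Graphon NTK at a Sharp Rate

We begin with fixed weights. The proof is in Appendix A.

**Theorem 5.1.** *Suppose that $X_n\to X$ and $X_n'\to X'$ in $L^2$, and that $T_nY\to TY$ for every $Y\in L^2$. Then $\|\Theta_n-\Theta\|_{\rm tr}\to0$*

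1. *in Lebesgue measure on bounded sets of weights, for every 1-Lipschitz $\sigma$;*
2. *for almost every $\mathcal H$, if the discontinuities of $\sigma'$ form a null set;*
3. *for every $\mathcal H$, if $\sigma'$ is continuous.*

A convergent sequence of dense graphs converges in cut norm after relabeling, and hence in operator norm (Lovász, 2012; Janson, 2013, Lemma E.6). The theorem therefore covers the sequences considered by Krishnagopal and Ruiz.

From now on, the entries of $\mathcal H$ are independent standard Gaussians, independent of the graph, its signals and $\tau$. For each of the three norms we write $[\![\,\cdot\,]\!]=(\mathbb E\|\cdot\|^2)^{1/2}$. Unless stated otherwise, constants $C,c>0$ depend only on $L$, $K$, $F_0$ and $\sigma$. Our main result is proved in Appendices B and C.

**Theorem 5.2.** *Assume (A) or (B), and let $F\ge1$. If $\sigma$ is the ReLU, then*

$$[\![\Theta_n-\Theta^\tau]\!]_{\rm HS}\le C\Big(\epsilon+\sqrt{\epsilon/F}\Big),\qquad[\![\Theta_n-\Theta^\tau]\!]_{\rm tr}\le C\sqrt\epsilon.$$

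*If $\sigma'$ is Lipschitz, then $[\![\Theta_n-\Theta^\tau]\!]_{\rm tr}\le C\epsilon$.*

The two terms have a simple interpretation. Passing from the graphon to the graph switches each ReLU on or off with probability of order $\epsilon$. The fraction of switched neurons at a node then has mean of order $\epsilon$ and standard deviation of order $\sqrt{\epsilon/F}$. Width thus improves the transferability of the kernel until $F$ reaches $1/\epsilon$.

The next theorem lets both dimensions grow, and also allows the weights to move. It is proved in Appendix D, together with its corollary.

**Theorem 5.3.** *Assume (A) or (B), let $\sigma$ be the ReLU, and let $F\ge1$. Then*

$$[\![\Theta_n-\bar\Theta^\tau]\!]_{\rm HS}\le C\big(\epsilon+F^{-1/2}\big).\tag{5}$$

*Moreover, for every $R>0$,*

$$\Big(\mathbb E\sup_{|\mathcal H^\circ-\mathcal H|\le R}\|\Theta_n(\mathcal H^\circ)-\bar\Theta^\tau\|_{\rm HS}^2\Big)^{1/2}\le C_R\big(\epsilon+F^{-1/3}\log 2F\big).\tag{6}$$

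In particular, the large-graph and large-width limits commute. Bound (6) connects the WNTK to the training of a finite network.

**Corollary 5.4.** *In the setting of Thm. 5.3, run gradient descent from $\mathcal H$ on the squared error averaged over nodes and training signals. Suppose that the inputs and labels are bounded by one and independent of $\mathcal H$, and that the step sizes sum to at most $t$. For every $\beta>0$ there is $C_{t,\beta}$ such that, if $F\ge C_{t,\beta}$, then with probability at least $1-\beta$ every iterate $\mathcal H^\circ$ satisfies*

$$\|\Theta_n(\mathcal H^\circ)-\bar\Theta^\tau\|_{\rm HS}\le C_{t,\beta}\big(\epsilon+F^{-1/3}\log2F\big).$$

We turn to the eigenvalues, which set the speed of kernel gradient descent along each principal direction. Given $M$ signals, let $\boldsymbol\Theta_n$, $\boldsymbol\Theta$ and $\bar{\boldsymbol\Theta}$ be the $M\times M$ block operators formed by the kernels of all pairs. Their eigenvalues $\lambda_p$ are listed in decreasing order and padded with zeros. The following is proved in Appendix E.

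**Theorem 5.5.** *Let $\sigma$ be the ReLU. Assume that all pairs of signals satisfy (B), or that they all satisfy (A) with the same measure-preserving $\tau$. Then*

$$\Big(\mathbb E\sum_p|\lambda_p(\boldsymbol\Theta_n)-\lambda_p(\boldsymbol\Theta)|^2\Big)^{1/2}\le CM\Big(\epsilon+\sqrt{\epsilon/F}\Big).$$

*With $\bar{\boldsymbol\Theta}$ in place of $\boldsymbol\Theta$, the bound is $CM(\epsilon+F^{-1/2})$.*

The entire GNTK spectrum of a large graph can therefore be estimated from a smaller graph sampled from the same graphon, even with a network of a different width.

## 6. Sharpness Results

### 6.1 Exceptional Weights

For the ReLU, "almost every" cannot be replaced by "every" in Thm. 5.1. Take the complete graphs, which converge to $\mathbf W\equiv1$, with $X=X'\equiv1$ and the one-layer output $\sigma(h_0X+h_1TX)$. For $(h_0,h_1)=(1,-1)$, the preactivation on the graph is $1/n$, and $\Theta_n\to2$. For $(h_0,h_1)=(-1,1)$ it is $-1/n$, and $\Theta_n=0$.

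In both cases $\Theta=2\sigma'(0)^2$, so convergence fails in at least one of them, whatever value is assigned to $\sigma'(0)$. The theorem of Krishnagopal and Ruiz thus needs an additional hypothesis, such as those in Thm. 5.1.

### 6.2 Matching Lower Bounds

The ReLU rates cannot be improved, even in operator norm. The proof is in Appendix F.

**Theorem 6.1.** *In setting (B), take $\mathbf W\equiv1$, $X=X'\equiv1$, $F_0=1$, $L=K=2$ and the ReLU. There are absolute constants $c,d_0>0$ such that, for all $d_0\le d\le n/2$ and all $F\ge1$,*

$$[\![\Theta_n-\Theta^\tau]\!]_{\rm op}\ge c\big(d^{-1/2}+d^{-1/4}F^{-1/2}\big),\qquad[\![\Theta_n-\bar\Theta^\tau]\!]_{\rm op}\ge c\big(d^{-1/2}+F^{-1/2}\big).$$

## 7. Conclusions

We have found the optimal worst-case rate at which the ReLU GNTK approaches its graphon limit, as a function of degree and width. The bounds hold on sparse graphs, control the whole spectrum, and persist during training with a weaker dependence on the width.

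Several limitations remain. The rates assume Gaussian initialization, and we have not tracked how the constants depend on depth. We do not claim that the exponent $1/3$ is optimal along gradient descent. Graphs of bounded average degree require a different limit object, as Thm. 6.1 indicates.

## Appendix A. Proof of Convergence at Fixed Weights

In the appendices, a tilde marks a quantity computed on the graph. Two facts are used throughout.

First, let $g$ and $\psi$ be real Lipschitz functions of one variable. Then $g'=0$ a.e. on the preimage of any null set, and $(\psi\circ g)'=\psi'(g)g'$ a.e. for any version of $\psi'$ (Serrin and Varberg, 1969). By induction and Fubini's theorem, $J_l(u)$ and $N_l(u)$ therefore give the a.e. derivatives of $U_l(u)$ and $Z_l(u)$ along every segment in weight space.

Second, a kernel $\langle a(u),b(v)\rangle$ is a product of two Hilbert–Schmidt operators, so its trace norm is at most $\|a\|_{L^2}\|b\|_{L^2}$. Hence

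$$\|\Theta_n-\Theta^\tau\|_{\rm tr}\le\|\nabla\tilde f-\nabla f^\tau\|_{L^2}\|\nabla\tilde f'\|_{L^2}+\|\nabla f^\tau\|_{L^2}\|\nabla\tilde f'-\nabla f'^\tau\|_{L^2}.\tag{7}$$

*Proof of Thm. 5.1.* The operators $T_n$ are uniformly bounded by the Banach–Steinhaus theorem, so $Y_n\to Y$ implies $T_nY_n\to TY$. By induction, $\tilde Z_l\to Z_l$ and $\tilde U_l\to U_l$ in $L^2$ for every $\mathcal H$. All features and Jacobians are bounded in $L^2$, uniformly in $n$ and over bounded sets of weights.

By (3) and (7), it suffices to prove the following implication for each neuron $g=U_{l,i}$ and its graph counterpart $g_n$:

$$g_n\to g,\quad\nabla g_n\to\nabla g\qquad\Longrightarrow\qquad\sigma'(g_n)\nabla g_n\to\sigma'(g)\nabla g.$$

For parts 2 and 3, we fix $\mathcal H$ and work in $L^2([0,1])$. The difference equals

$$\sigma'(g_n)(\nabla g_n-\nabla g)+(\sigma'(g_n)-\sigma'(g))\nabla g.$$

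The first term tends to zero. Suppose that, for a.e. $u$, either $\nabla g(u)=0$ or $\sigma'$ is continuous at $g(u)$. Then the second term tends to zero by dominated convergence along a.e. convergent subsequences. This condition always holds in part 3. In part 2 it holds for a.e. $\mathcal H$, by the first fact and Fubini's theorem.

For part 1, we work in $L^2(\mathcal O\times[0,1])$, where $\mathcal O$ is an open ball of weights. The convergences in the first paragraph hold in this space by dominated convergence. The implication is now a version of the theorem of Marcus and Mizel (1979), and we include the argument.

For any Lipschitz $\psi$, we have $\psi(g_n)\to\psi(g)$ with gradients bounded in $L^2$. Thus $\psi'(g_n)\nabla g_n\to\psi'(g)\nabla g$ weakly. The choice $\psi=\sigma$ gives weak convergence of the desired sequence. The choice $\psi'=(\sigma')^2$, paired with the strongly convergent $\nabla g_n$, gives

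$$\|\sigma'(g_n)\nabla g_n\|^2=\langle\psi'(g_n)\nabla g_n,\nabla g_n\rangle\to\|\sigma'(g)\nabla g\|^2.$$

Weak convergence and convergence of norms imply strong convergence. ∎

## Appendix B. Bounds for a Single Network

Here $\mathbf W$ is any bounded symmetric nonnegative kernel, possibly induced by a graph, and the signals are bounded by one. Constants do not depend on $\mathbf W$. Define

$$\Lambda=1+\max_l\|\mathbf H_l\|_{\rm op}/\sqrt F,\qquad s_1=|Z_1|,\qquad s_{l+1}=\sum_{k<K}T^ks_l,\qquad S=\sum_{k<KL}T^k1.$$

The functions $s_l$ do not depend on the weights or on $F$, and $s_l\le CS$. Every moment of $\Lambda$ is bounded uniformly in $F$ (Vershynin, 2018, Thm. 4.4.5).

We use two standard inequalities for a function $\phi$ of a standard Gaussian vector (Boucheron et al., 2013). The Poincaré inequality states that $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$. If $\phi$ is $a$-Lipschitz, then $\mathbb P(\phi<\mathbb E\phi-t)\le e^{-t^2/(2a^2)}$.

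**Lemma B.1.** *For the ReLU, at every point,*

$$|Z_l|+\|J_l\|_{\rm op}+\sqrt F\|N_l\|_{\rm op}\le C\Lambda^Ls_l.$$

*For any 1-Lipschitz $\sigma$, the same holds with $S$ in place of $s_l$.*

*Proof.* Equations (1) and (3) give

$$|Z_{l+1}|\le\sum_kT^k\big(|\sigma(0)|+\Lambda|Z_l|\big),\qquad\|J_l\|_{\rm op}\le|Z_l|+\Lambda\sqrt F\|N_l\|_{\rm op},$$

and $\sqrt F\|N_{l+1}\|_{\rm op}\le\sum_kT^k\|J_l\|_{\rm op}$. The claim follows by induction. ∎

The next lemma is a matching lower bound, which replaces any nondegeneracy assumption.

**Lemma B.2.** *For the ReLU, with $c_0=(5\sqrt K)^{-L}$, every $u$ satisfies*

$$\mathbb P\big(|Z_l(u)|<c_0s_l(u)\big)\le Le^{-F/60}.$$

*Proof.* Write $\nu(Y)=\int Y\,\mathrm d\nu$. We prove that every deterministic finite positive measure $\nu$ satisfies

$$\nu(|Z_l|)\ge(5\sqrt K)^{1-l}\nu(s_l)$$

outside an event of probability $(l-1)e^{-F/60}$. The lemma is the case of a point mass, and $l=1$ is trivial.

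Let $\nu_+(Y)=\sum_k\nu(T^kY)$ and $m_l=F^{-1}\sum_i\sigma(U_{l,i})$. Then $\nu(s_{l+1})=\nu_+(s_l)$, and Cauchy–Schwarz gives $\nu(|Z_{l+1}|)\ge K^{-1/2}\nu_+(m_l)$.

Condition on the layers before $l$, and put $a=\nu_+(|Z_l|)$. As a function of $\mathbf H_l$, the variable $\nu_+(m_l)$ is $(a/\sqrt F)$-Lipschitz with mean $a/\sqrt{2\pi}$. It is therefore at least $a/5$, except with probability $e^{-F/60}$. Apply the induction hypothesis to $\nu_+$. ∎

We also need a recursion for the kernels of individual neurons. Let $h_i$ be the $i$th row of $\mathbf H_l$, and define the following functions of $(u,v)$:

$$\theta_{l,i}=\langle\nabla U_{l,i}(u),\nabla U'_{l,i}(v)\rangle,\qquad\Sigma_l=\langle Z_l(u),Z_l'(v)\rangle,\qquad Q_l=N_l(u)N_l'(v)^\top,$$

$$\rho_l=\frac1F\sum_i\sigma'(U_{l,i}(u))\,\sigma'(U'_{l,i}(v))\,\theta_{l,i}.$$

The maps $V_l$ and $N_l$ act on disjoint sets of weights. Hence (3) yields

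$$\Theta=\theta_{L,1},\qquad\theta_{l,i}=\Sigma_l+h_i^\top Q_lh_i,\qquad Q_1=0,\qquad\operatorname{tr}Q_{l+1}=\mathcal A\rho_l.\tag{8}$$

The matrix $Q_l$ is independent of $h_i$. For a fixed matrix $Q$ and a standard Gaussian vector $h$,

$$\mathbb E(h^\top Qh-\operatorname{tr}Q)^2\le2|Q|^2.\tag{9}$$

## Appendix C. Proof of the GNTK Convergence Rate

Until Sec. C.4 we assume (A). Then $S\le C$ for both networks, so Lemma B.1 bounds both by $C\Lambda^L$ everywhere. In particular, we may assume $\epsilon\le1$.

Write $\Delta Y=\tilde Y-Y^\tau$. In Secs. C.1–C.3, $\mathbb E$ also averages over independent uniform points $u,v$, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Statements involving $q$ hold for every $q\ge0$, with constants depending on $q$.

### C.1 Features

The Schur test gives $\|T_n\|_{\rm op}\le2$, and

$$\Delta(TY)=T_n\Delta Y+\big(T_nY^\tau-(TY)^\tau\big).$$

The weights are independent of the graph. We may thus apply (2) to $\Lambda^qY$, viewed as a deterministic map into the Hilbert space of square-integrable functions of $\mathcal H$. With $T$ acting on either variable, this gives

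$$\|\Lambda^q\Delta(TY)\|\le2\|\Lambda^q\Delta Y\|+\epsilon\sup_{u,v}\big(\mathbb E_{\mathcal H}|\Lambda^qY(u,v)|^2\big)^{1/2}.\tag{10}$$

Fix a coordinate vector $e$ in weight space, and let $Y^*=\sup_{0\le t\le1}|Y(\mathcal H+te)|$. Along this segment, $\Lambda$ at most doubles.

**Lemma C.1.** *We have $\|\Lambda^q(\Delta Z_l)^*\|\le C\epsilon$ and $\|\Lambda^q(\Delta U_l)^*\|\le C\sqrt F\epsilon$.*

*Proof.* Positivity gives $(T_n\Delta Y)^*\le T_n(\Delta Y)^*$. The supremum of a function on $[0,1]$ is at most $\sqrt2$ times its Sobolev $H^1$ norm. For $Y=T^kX_l$, the $H^1$ norm of $t\mapsto Y(u;\mathcal H+te)$ is at most $C\sqrt{F_l}\Lambda^{L+1}$, by Lemma B.1. Applying (2) to $H^1$-valued functions of $\mathcal H$ gives

$$\|\Lambda^q(\Delta(TY))^*\|\le2\|\Lambda^q(\Delta Y)^*\|+C\sqrt{F_l}\,\epsilon.$$

Also $(\Delta X_l)^*\le(\Delta U_l)^*\le2\sqrt F\Lambda(\Delta Z_l)^*$ for $l\ge1$. Induct on $l$, starting from $\|\Lambda^q\Delta X_0\|\le C\epsilon$. ∎

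### C.2 Switched Neurons

Fix $l$, and put $\chi_i=|\Delta\sigma'(U_{l,i})|$ and $g_i=\chi_i|\nabla U_{l,i}^\tau|$. Permuting the rows of $\mathbf H_l$ permutes the $g_i$ and preserves $\Lambda$.

**Lemma C.2.** *For the ReLU,*

$$\mathbb E[\Lambda^qg_1^2]\le C\epsilon,\qquad\mathbb E\Big[\Lambda^q\Big(\frac1F\sum_ig_i\Big)^2\Big]\le C\Big(\epsilon^2+\frac\epsilon F\Big).$$

*If $\sigma'$ is Lipschitz, then $\mathbb E[\Lambda^qg_1^2]\le C\epsilon^2$.*

*Proof.* In the smooth case, $\sum_ig_i^2\le C\Lambda^{2L}|\Delta U_l|^2$, and Lemma C.1 applies.

For the ReLU, write $z=Z_l^\tau(u)$, $\tilde z=\tilde Z_l(u)$ and $s=s_l^\tau(u)\le C$. Lemma B.1 gives $g_i\le C\Lambda^Ls\chi_i$, so we may assume $s>0$. We split according to the event $\mathcal G=\{|z|\ge c_0s/2\}$, which does not involve $\mathbf H_l$.

*Step 1: the event $\mathcal G$.* Condition on everything except $h_1$ and $h_2$; when $F=1$, omit $h_2$. The indicator $\chi_i$ depends only on the direction of $h_i$. Its conditional mean $p$ is the angle between $z$ and $\tilde z$ divided by $\pi$, or $1/2$ if $\tilde z=0$. In either case $p\le|\tilde z-z|/|z|$, so $sp\le C|\Delta Z_l|$ on $\mathcal G$.

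Let $\hat\Lambda$ be $\Lambda$ computed with $h_1=h_2=0$. Then

$$\hat\Lambda\le\Lambda\le\hat\Lambda\big(1+(|h_1|+|h_2|)/\sqrt F\big).$$

The last factor has bounded moments and is independent of the directions of $h_1,h_2$. By Lemma C.1,

$$\begin{aligned}\mathbb E[\Lambda^qg_1^21_{\mathcal G}]&\le C\,\mathbb E[\hat\Lambda^{q+2L}s^2p\,1_{\mathcal G}]\le C\epsilon,\\ \mathbb E[\Lambda^qg_1g_21_{\mathcal G}]&\le C\,\mathbb E[\hat\Lambda^{q+2L}s^2p^21_{\mathcal G}]\le C\epsilon^2.\end{aligned}\tag{11}$$

*Step 2: an inequality along segments.* Fix a coordinate vector $e$, and let $\varphi(t)=U^\tau_{l,1}(u;\mathcal H+te)$ on $[0,1]$. We claim that $\varphi=\varphi_+-\varphi_-$, where $\varphi_\pm$ are convex and $A$-Lipschitz with $A=CF^{L/2}\Lambda^{2L}$.

Up to and including the layer containing $e$, the preactivations are affine in $t$, with slopes at most $C\Lambda^L$. Each later operation preserves such a decomposition:

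- The ReLU keeps the constant, since $\sigma(\varphi_+-\varphi_-)=\max(\varphi_+,\varphi_-)-\varphi_-$.
- Integration against $\mathbf W(u,\cdot)\in[0,1]$ keeps the constant.
- A linear combination multiplies the constant by the $\ell^1$ norm of its coefficients. For a row of $\mathbf H_j/\sqrt F$, this norm is at most $\sqrt{KF}\Lambda$.

This proves the claim. Now let $\psi$ be $\varphi$ clipped to $[-\eta,\eta]$. The functions $\varphi_\pm'$ are monotone and bounded by $A$, so integration by parts gives

$$\int_0^11_{\{|\varphi|\le\eta\}}(\varphi')^2\,\mathrm dt=\int_0^1\psi'(\varphi_+'-\varphi_-')\,\mathrm dt\le8A\eta.\tag{12}$$

*Step 3: the complement of $\mathcal G$.* Let $\mathcal B$ be the event that $\mathcal G$ fails somewhere on the segment $\mathcal H+te$. Along it, $|z|$ changes by at most $C\Lambda^Ls/\sqrt F$. Therefore

$$\mathcal B\subset\{|z|<c_0s\}\cup\{\Lambda^L\ge c\sqrt F\},$$

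and $\mathbb P(\mathcal B)\le C_mF^{-m}$ for every $m$, by Lemma B.2 and the moments of $\Lambda$.

Shifting the Gaussian coordinate $\mathcal H_e$ shows that, for every $\Phi\ge0$,

$$\mathbb E\Phi(\mathcal H)=\mathbb E\int_0^1\Phi(\mathcal H+te)\exp\big(-t\mathcal H_e-t^2/2\big)\,\mathrm dt\le\mathbb E\Big[\exp(|\mathcal H_e|)\int_0^1\Phi(\mathcal H+te)\,\mathrm dt\Big].$$

Take $\Phi=\Lambda^q\chi_1(\partial_eU^\tau_{l,1})^21_{\mathcal G^c}$. Wherever $\chi_1=1$ on the segment, we have $|\varphi|\le(\Delta U_l)^*$. By (12), Hölder's inequality and Lemma C.1,

$$\mathbb E\Phi\le CF^{L/2}\,\mathbb E\big[\exp(|\mathcal H_e|)\,1_{\mathcal B}\,\Lambda^{q+2L}(\Delta U_l)^*\big]\le C_mF^{(L+1)/2-m/4}\epsilon.$$

Sum over the at most $CF^2$ coordinates and choose $m$ large. This gives

$$\mathbb E[\Lambda^qg_1^21_{\mathcal G^c}]\le C\epsilon/F.\tag{13}$$

The first claim follows from (11) and (13). For the second, expand the square on $\mathcal G$ and use (11). On $\mathcal G^c$, use $(F^{-1}\sum_ig_i)^2\le F^{-1}\sum_ig_i^2$ and (13). ∎

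### C.3 Proof of Thm. 5.2 in Setting (A)

Let $\epsilon_1=\sqrt\epsilon$ for the ReLU, and $\epsilon_1=\epsilon$ in the smooth case. From (3),

$$|\Delta J_l|\le\sqrt F\big(|\Delta Z_l|+\Lambda|\Delta N_l|\big),\qquad|\Delta(D_lJ_l)|\le|\Delta J_l|+\Big(\sum_ig_i^2\Big)^{1/2}.$$

Since $|D_lJ_l|\le C\sqrt F\Lambda^L$, inequality (10) gives

$$\|\Lambda^q\Delta N_{l+1}\|\le CF^{-1/2}\|\Lambda^q\Delta(D_lJ_l)\|+C\epsilon.$$

Lemmas C.1 and C.2 now give, by induction on $l$,

$$\|\Lambda^q\Delta N_l\|+F^{-1/2}\|\Lambda^q\Delta J_l\|+F^{-1/2}\|\Lambda^q\Delta(D_lJ_l)\|\le C\epsilon_1.\tag{14}$$

By symmetry among the $F$ rows, $\|\Lambda^q\Delta\nabla f\|\le C\epsilon_1$, both for $f=U_{L,1}$ and for $f=\sigma(U_{L,1})$. Together with (7), this proves the trace-norm bounds.

For the Hilbert–Schmidt bound we use (8). Lemma C.1 gives $\|\Delta\Sigma_l\|\le C\epsilon$. The operator-norm bound on $N_l$ gives

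$$|\Delta Q_l|\le C\Lambda^LF^{-1/2}\big(|\Delta N_l(u)|+|\Delta N_l'(v)|\big),$$

so $\|\Delta Q_l\|\le C\sqrt{\epsilon/F}$ by (14). Since $\Delta Q_l$ is independent of $h_1$, inequality (9) yields

$$\|\Delta\theta_{l,1}\|\le\|\operatorname{tr}\Delta Q_l\|+C\big(\epsilon+\sqrt{\epsilon/F}\big).$$

Next, $|\rho_l|\le C\Lambda^{2L}$, so (10) gives $\|\operatorname{tr}\Delta Q_{l+1}\|\le C\|\Delta\rho_l\|+C\epsilon$. Finally,

$$|\Delta\rho_l|\le\frac1F\sum_i|\Delta\theta_{l,i}|+\frac{C\Lambda^L}F\sum_i\big(g_i(u)+g_i'(v)\big).$$

Lemma C.2 and symmetry therefore give

$$\|\Delta\theta_{l+1,1}\|\le C\|\Delta\theta_{l,1}\|+C\big(\epsilon+\sqrt{\epsilon/F}\big).$$

The induction starts from $\theta_{1,1}=\Sigma_1$ and ends at $\|\Delta\theta_{L,1}\|=[\![\Theta_n-\Theta^\tau]\!]_{\rm HS}$. ∎

### C.4 Proof of Thm. 5.2 in Setting (B)

We first check (2). Let $\sup|Y|\le1$, and let $a_{im}$ be the edge indicators. On $I_i\times I_j$, the function in (2) equals

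$$\frac1d\sum_ma_{im}Y(u_m,u_j)-\int\mathbf W(u_i,w)Y(w,u_j)\,\mathrm dw.$$

Given $u_i$ and $u_j$, the terms with $m\notin\{i,j\}$ are independent. Each has second moment at most $1/(dn)$, and mean equal to $1/n$ times the integral. The term $m=j$ also has second moment at most $1/(dn)$. The root mean square of the display is thus at most $d^{-1/2}+2/n+(dn)^{-1/2}\le4d^{-1/2}$.

The row sums need not be bounded, so we trim the graph as in Feige and Ofek (2005). Call a node *heavy* if its degree exceeds $2d$, and delete all edges incident to heavy nodes. Two estimates show that this has a negligible effect.

*Walk counts.* For fixed integers $k$ and $p$, we have $\mathbb E[\mathbf A_n^k\mathbf 1]_i^p\le C_{k,p}$. Indeed, $p$ walks of length $k$ from $i$ form a connected graph with $b\le kp$ edges and at most $b$ nodes other than $i$. There are boundedly many patterns of coincidences among the walks, and each contributes at most $d^{-kp}n^b(d/n)^b\le1$.

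*Heavy nodes.* Let $\mathcal E_i$ be the event that a heavy node lies within distance $KL$ of $i$. Count self-avoiding paths from $i$ to a heavy node, and use $\mathbb E\,2^{\mathrm{Bin}(n,d/n)}\le\mathrm e^d$. This gives

$$\mathbb P(\mathcal E_i)\le\sum_{k\le KL}d^k\,\mathbb P\big(1+\mathrm{Bin}(n,d/n)>2d\big)\le Cd^{KL}(\mathrm e/4)^d\le C\mathrm e^{-d/3}.$$

Trimming changes the function in (2) on $I_i\times[0,1]$ by at most $[\mathbf A_n\mathbf 1]_i1_{\mathcal E_i}$, whose root mean square is at most $C\mathrm e^{-d/12}$. The trimmed graph thus satisfies (A) with parameter $Cd^{-1/2}$.

Outside $\mathcal E_i$, trimming does not change the gradient at node $i$. On both graphs, that gradient is at most $C\Lambda^L\sum_{k<KL}[\mathbf A_n^k\mathbf 1]_i$, by Lemma B.1. The argument for (7) and Hölder's inequality show that the two GNTKs differ by at most $C\mathrm e^{-d/12}\le Cd^{-1/2}$ in $[\![\,\cdot\,]\!]_{\rm tr}$. The theorem now follows from setting (A). ∎

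## Appendix D. Proof of the Joint Limit

Here $\sigma$ is the ReLU. In Secs. D.1 and D.2, $\mathbf W$ is any kernel as in Appendix B, the points $u,v$ are fixed, and $\|\cdot\|_p$ is the $L^p$ norm over the weights. We repeatedly use $\mathcal A(s_l\otimes s_l')\le s_{l+1}\otimes s'_{l+1}$, and abbreviate $s_l(u)s_l'(v)$ to $s_ls_l'$.

### D.1 Initialization

**Proposition D.1.** *We have $\|\Theta(u,v)-\bar\Theta(u,v)\|_2\le Cs_Ls_L'/\sqrt F$.*

An error of $F^{-1/2}$ in a covariance can cause an error of $F^{-1/4}$ in the corresponding angle. We avoid this loss by showing that the covariance has bias $O(1/F)$, and by controlling the fluctuations of distances directly.

*Proof.* We show by induction that, for all widths, points and pairs of signals,

$$|\mathbb E\Sigma_l-\bar\Sigma_l|\le Cs_ls_l'/F.\tag{15}$$

This is trivial for $l=1$. Assume it at layer $l$. Letting $F\to\infty$ shows that the covariance matrix in (4) is positive semidefinite. By Lemmas B.1 and B.2, it also shows that the standard deviations $\omega,\omega'$ of $\xi,\xi'$ satisfy $c_0s_l\le\omega\le Cs_l$ and $c_0s_l'\le\omega'\le Cs_l'$. If $s_ls_l'=0$, all products below vanish, so we assume $s_ls_l'>0$.

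*Step 1: angles.* Put $z=Z_l(u)/\omega$ and $z'=Z_l'(v)/\omega'$. Let $\alpha$ be the angle between them, with $\alpha=\pi$ if either vanishes. Define $\bar\alpha\in[0,\pi]$ by $\cos\bar\alpha=\bar\Sigma_l(u,v)/(\omega\omega')$. Consider

$$(r_1,r_2,r_3,r_4)=(|z|,\ |z'|,\ |z+z'|,\ |z-z'|),$$

$$(\bar r_1,\bar r_2,\bar r_3,\bar r_4)=\big(1,\ 1,\ 2\cos\tfrac{\bar\alpha}2,\ 2\sin\tfrac{\bar\alpha}2\big).$$

By (15), $|\mathbb Er_j^2-\bar r_j^2|\le C/F$. Lemma B.1 gives $|\nabla r_j|\le C\Lambda^L/\sqrt F$, so $\operatorname{Var}r_j\le C/F$ by the Poincaré inequality. Hence

$$(\mathbb Er_j-\bar r_j)^2\le|(\mathbb Er_j)^2-\bar r_j^2|\le C/F.$$

It follows that $\zeta=\sum_j|r_j-\bar r_j|$ satisfies $\mathbb E\zeta^2\le C/F$.

Normalizing $z$ and $z'$ moves them by $|r_1-1|$ and $|r_2-1|$. Thus $2\cos(\alpha/2)$ and $2\sin(\alpha/2)$ are within $\zeta$ of $\bar r_3$ and $\bar r_4$, and

$$|\alpha-\bar\alpha|\le C\min(\zeta,1).\tag{16}$$

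This also holds if $z$ or $z'$ vanishes, since then $\zeta\ge1$.

*Step 2: bias at the next layer.* Condition on the earlier layers. By the arc-cosine formulas (Cho and Saul, 2009), the product $\sigma'(U_{l,i}(u))\sigma'(U'_{l,i}(v))$ has mean $(\pi-\alpha)/(2\pi)$. The product $\sigma(U_{l,i}(u))\sigma(U'_{l,i}(v))$ has mean $\omega\omega'\Psi/(2\pi)$, where

$$\Psi=r_1r_2\big(\sin\alpha+(\pi-\alpha)\cos\alpha\big).$$

The same formulas hold for $(\xi,\xi')$, with $\bar\alpha$ and $\bar\Psi=\sin\bar\alpha+(\pi-\bar\alpha)\cos\bar\alpha$. Define

$$\Psi_0=\tfrac12(r_1^2+r_2^2)\sin\bar\alpha+(\pi-\bar\alpha)\langle z,z'\rangle.$$

This is linear in the Gram matrix of $z,z'$, so (15) gives $|\mathbb E\Psi_0-\bar\Psi|\le C/F$. Moreover,

$$\Psi-\Psi_0=r_1r_2\big[\sin\alpha-\sin\bar\alpha-(\alpha-\bar\alpha)\cos\alpha\big]-\tfrac12(r_1-r_2)^2\sin\bar\alpha.$$

The bracket is at most $(\alpha-\bar\alpha)^2/2$ in absolute value, and $r_1r_2\le(1+\zeta)^2$. By (16), $|\Psi-\Psi_0|\le C\zeta^2$. Hence $|\mathbb E\Psi-\bar\Psi|\le C/F$. Multiplying by $\omega\omega'/(2\pi)$ and applying $\mathcal A$ proves (15) at layer $l+1$.

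*Step 3: the tangent kernel.* The Poincaré inequality and (15) give $\|\Sigma_l-\bar\Sigma_l\|_2\le Cs_ls_l'/\sqrt F$. Since $Q_l$ has rank at most $KF$, Lemma B.1 gives $|Q_l|\le C\Lambda^{2L}s_ls_l'/\sqrt F$. Also $|\bar\Theta_l|\le Cs_ls_l'$, by (4).

Given the earlier layers, $F^{-1}\sum_i\sigma'(U_{l,i}(u))\sigma'(U'_{l,i}(v))$ is a binomial proportion with mean $(\pi-\alpha)/(2\pi)$. By (16), it is within $C/\sqrt F$ of $\mathbb E[\sigma'(\xi)\sigma'(\xi')]$ in $L^2$.

Let $E_l(u,v)=\|\theta_{l,i}-\bar\Theta_l\|_2$, which does not depend on $i$. We obtain

$$\big\|\rho_l-\bar\Theta_l\,\mathbb E[\sigma'(\xi)\sigma'(\xi')]\big\|_2\le E_l+Cs_ls_l'/\sqrt F.$$

Comparing (8) with (4), and using (9) and Minkowski's inequality, gives

$$E_{l+1}\le\mathcal AE_l+Cs_{l+1}s'_{l+1}/\sqrt F.$$

Since $E_1=0$, the proposition follows. ∎

### D.2 A Ball Around Initialization

Write $Y^\circ=Y(\mathcal H^\circ)$ and $\delta Y=Y^\circ-Y$. For deterministic $a$, the notation $Y\preceq a$ means that

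$$\Big\|\sup_{|\mathcal H^\circ-\mathcal H|\le R}|Y|\Big\|_p\le C_{p,R}\,a\qquad\text{for every }p<\infty.$$

Such bounds can be multiplied, by Hölder's inequality. They can also be integrated against deterministic positive measures, by Minkowski's inequality. Put $\varkappa=F^{-1/6}\sqrt{\log2F}$.

**Proposition D.2.** *We have $\delta\Theta(u,v)\preceq\varkappa^2s_Ls_L'$.*

*Proof.* On the ball, $\Lambda^\circ\le(1+R)\Lambda$. Lemma B.1 gives $|\delta U_l|\le C_R\Lambda^Ls_l$ and $|\delta Z_l|\le C_R\Lambda^Ls_l/\sqrt F$.

*Step 1: few neurons switch.* If $s_l(w)=0$, then $\delta D_l(w)=0$. Otherwise, the number of nonzero entries of $\delta D_l(w)$ is at most

$$\#\{i:|U_{l,i}(w)|\le F^{-1/3}s_l(w)\}+C_R\Lambda^{2L}F^{2/3}.$$

When $|Z_l(w)|\ge c_0s_l(w)$, the first term is conditionally binomial with mean at most $CF^{2/3}$. By Lemma B.2, the whole expression is $\preceq F^{2/3}$.

Let $h$ be the first row of $\mathbf H_L$. Call $y\in\mathbb R^F$ *flat of size $a$* if $y=Bh$, where $B$ depends only on $\mathbf H_1,\dots,\mathbf H_{L-1}$ and $\|B\|_{\rm op}\preceq a/\sqrt F$. The entries of $y$ are conditionally Gaussian, so $\max_i|y_i|\preceq a\sqrt{\log(2F)/F}$. Consequently,

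$$\delta D_l(w)\,y\preceq\varkappa a.\tag{17}$$

*Step 2: forward propagation.* By (3),

$$\delta J_l=P_l+\mathbf H_l\,\delta N_l,\qquad P_l=\delta V_l+\delta\mathbf H_l\,N_l^\circ,\qquad\|P_l\|_{\rm op}\preceq s_l/\sqrt F.\tag{18}$$

Let $\phi=\nabla f'(v)$, so that $\phi\preceq s_L'(v)$. For $l<L$, the vector $J_l(w)\phi=J_l(w)N_L'(v)^\top h$ is flat of size $s_l(w)s_L'(v)$. Insert $\delta(D_lJ_l)=D_l^\circ\delta J_l+\delta D_lJ_l$ into (18), and use (17). Induction gives

$$\delta J_l(w)\,\phi\preceq\varkappa\,s_l(w)s_L'(v).\tag{19}$$

*Step 3: backward expansion.* Now insert $\delta(D_lJ_l)=D_l\delta J_l+\delta D_lJ_l^\circ$ into (18), and expand from the last layer. The terms containing some $P_l$ sum to a vector $\preceq s_L(u)/\sqrt F$. The remainder of $\delta\nabla f(u)^\top$ is

$$\sum_{l<L}\int b_\gamma^\top\,\delta D_l(w_l)\,J_l^\circ(w_l)\,\nu_l(\mathrm d\gamma).$$

Here $\gamma=(k_L,w_{L-1},\dots,k_{l+1},w_l)$ is a path starting at $w_L=u$. The measure $\nu_l$ is $\prod_{j>l}T^{k_j}(w_j,\mathrm dw_{j-1})$, summed over the $k_j$, so that $\int s_l(w_l)\,\mathrm d\nu_l=s_L(u)$. The row $b_\gamma^\top$ is the first row of

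$$F^{-(L-l)/2}\,\mathbf H_{L,k_L}D_{L-1}(w_{L-1})\mathbf H_{L-1,k_{L-1}}\cdots D_{l+1}(w_{l+1})\mathbf H_{l+1,k_{l+1}}.$$

Thus $b_\gamma$ is flat of size 1, and (17) gives $\delta\nabla f(u)\preceq\varkappa s_L(u)$.

Since $\delta D_l$ is diagonal with entries in $\{0,\pm1\}$, bounds (17) and (19) also give

$$|b_\gamma^\top\delta D_lJ_l^\circ\phi|\le|\delta D_lb_\gamma|\,\big(|\delta D_lJ_l\phi|+|\delta J_l\phi|\big)\preceq\varkappa^2s_l(w_l)s_L'(v).$$

Hence $\langle\delta\nabla f,\nabla f'\rangle\preceq\varkappa^2s_Ls_L'$. The same estimates hold with the two signals exchanged. The claim follows from

$$\delta\Theta=\langle\delta\nabla f,\nabla f'\rangle+\langle\nabla f,\delta\nabla f'\rangle+\langle\delta\nabla f,\delta\nabla f'\rangle.\qquad∎$$

### D.3 Proofs of Thm. 5.3 and Cor. 5.4

On the graphon, $s_L,s_L'\le C$. So (5) follows from Thm. 5.2 and Prop. D.1. For (6), apply Prop. D.2 to $\mathbf W_n$, conditionally on the graph, and combine it with (5). The required bound $\mathbb E\|\tilde S\|_{L^2}^4\le C$ is immediate in setting (A), and follows from the walk counts of Sec. C.4 in setting (B). ∎

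For the corollary, note that $\mathbb E_{\mathcal H}\tilde f(u)^2=\mathbb E_{\mathcal H}|\tilde Z_L(u)|^2\le C\tilde S(u)^2$. With probability at least $1-\beta/2$, the initial loss, $\Lambda$ and $\|\tilde S\|_{L^2}$ are therefore all bounded in terms of $\beta$.

Within distance $\sqrt F$ of $\mathcal H$, the quantity $\Lambda$ increases by at most one. On the event above, Lemma B.1 gives $\|\nabla\tilde f\|_{L^2}\le C_\beta$ throughout this region. At distance $r\le\sqrt F$, the root mean square residual and the gradient of the loss are thus at most $C_\beta(1+r)$.

A step of size $\gamma$ therefore multiplies $1+r$ by at most $1+C_\beta\gamma$. Put $R=\exp(C_\beta t)$. If $F\ge R^2$, induction shows that all iterates stay within distance $R$ of $\mathcal H$. Apply Markov's inequality to (6). ∎

## Appendix E. Proof of Spectrum Convergence

*Proof of Thm. 5.5.* For positive semidefinite Hilbert–Schmidt operators, the $\ell^2$ distance between the ordered eigenvalue sequences is at most the Hilbert–Schmidt distance (Bhatia and Elsner, 1994). By Thm. 5.2, applied to each block, the claimed bound holds with $\boldsymbol\Theta^\tau$ in place of $\boldsymbol\Theta$.

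To remove $\tau$, we pass to parameter space, following the idea of Rosasco et al. (2010). Let $f_1,\dots,f_M$ be the WNN outputs on the $M$ signals, and put $G(u)=\sum_m\nabla f_m(u)\nabla f_m(u)^\top$. The nonzero eigenvalues of $\boldsymbol\Theta$ are those of $\int G$, and the nonzero eigenvalues of $\boldsymbol\Theta^\tau$ are those of $\int G^\tau$.

These matrices coincide when $\tau$ preserves measure. In setting (B), given $\mathcal H$, the second is an average of $n$ independent matrices whose mean is the first. Since $|G|\le CM\Lambda^{2L}$, their root mean square distance is at most $CM/\sqrt n\le CM\epsilon$.

Finally, Prop. D.1 gives $[\![\boldsymbol\Theta-\bar{\boldsymbol\Theta}]\!]_{\rm HS}\le CM/\sqrt F$. This shows that $\bar{\boldsymbol\Theta}$ is positive semidefinite, and proves the second bound. ∎

## Appendix F. Proof of the Lower Bounds

*Proof of Thm. 6.1.* Let $\delta_i=\deg(i)/d$, so that $\tilde Z_1=(1,\delta_i)$ at node $i$. We use the normalized inner product on $\mathbb R^n$, which agrees with that of $L^2$ on step functions.

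The numbers of neighbors of nodes $1,\dots,4$ outside $\{1,\dots,4\}$ are independent $\mathrm{Bin}(n-4,d/n)$ variables. Their means lie in $[d-2,d]$ and their variances in $[(d-2)/2,d]$. They differ from the degrees by at most 3. For $d\ge d_0$, the Berry–Esseen theorem gives

$$\mathbb P\big(\delta_1,\delta_2,\delta_3>1+d^{-1/2},\ \delta_4<1\big)\ge c.\tag{20}$$

Consider a hidden neuron with incoming weights $(h_0,h_1)$ and outgoing weights $(a,b)$. Put $x_i=\sigma(h_0+h_1\delta_i)$, $\chi_i=\sigma'(h_0+h_1\delta_i)$ and $\Xi_{ij}=\chi_i\chi_j(1+\delta_i\delta_j)$. Given the graph, the GNTK matrix is the average of $F$ independent copies of

$$\Gamma=xx^\top+\mathbf A_nxx^\top\mathbf A_n+(a\mathbf I+b\mathbf A_n)\,\Xi\,(a\mathbf I+b\mathbf A_n).$$

The kernel $\Theta$ is constant in $(u,v)$ with mean 4, and $\bar\Theta\equiv4$.

*Step 1: the term $d^{-1/2}$.* The arc-cosine formulas give $\mathbb E\langle1,\Theta_n1\rangle=n^{-2}\sum_{i,j}\mathbb E\,\kappa(\delta_i,\delta_j)$, where

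$$\kappa(s,t)=(1+st)^2+\frac{1+st}{2\pi}\Big(|s-t|-2(1+st)\,|\arctan s-\arctan t|\Big).$$

With $r=|s-1|+|t-1|$, expansion at $(1,1)$ gives

$$\kappa(s,t)=4+4(s+t-2)-|s-t|/\pi+O(r^2+r^4),\qquad s,t\ge0.$$

We have $\mathbb E\delta_i=1-1/n$, and the second and fourth moments of $\delta_i-1$ are $O(1/d)$. By (20), $\mathbb E|\delta_i-\delta_j|\ge cd^{-1/2}$ for $i\ne j$. After enlarging $d_0$,

$$\mathbb E\langle1,\Theta_n1\rangle\le4-cd^{-1/2}.$$

Both distances in the theorem are therefore at least $cd^{-1/2}$.

*Step 2: the term $d^{-1/4}F^{-1/2}$.* Let $\Pi$ be the projection orthogonal to the constants. Since $\Pi\Theta^\tau1=0$, conditional independence of the neurons gives

$$[\![\Theta_n-\Theta^\tau]\!]_{\rm op}^2\ge\mathbb E\|\Pi\Theta_n1\|^2\ge F^{-1}\,\mathbb E\|\Pi\Gamma\mathbf 1/n\|^2.$$

The polynomial $a^2-1$ is orthogonal to $1$, $ab$ and $b^2$, and has second moment 2. Projecting onto it bounds the last expectation below by $2\,\mathbb E\|\Pi y\|^2$, where $y=\Xi\mathbf 1/n$.

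Let $\mu=n^{-1}\sum_i\chi_i$. We have $y_i=0$ when $\chi_i=0$, and $y_i\ge\mu$ when $\chi_i=1$. Thus

$$\|\Pi y\|^2=\frac1{2n^2}\sum_{i,j}(y_i-y_j)^2\ge\mu^3(1-\mu).$$

Keeping only quadruples of distinct nodes,

$$\mathbb E[\mu^3(1-\mu)]\ge c\,\mathbb P(\chi_1=\chi_2=\chi_3=1,\ \chi_4=0).$$

This pattern occurs whenever the event in (20) holds, $h_1>0$, and $-h_0/h_1\in(1,1+d^{-1/2})$. The conditions on the weights are independent of the graph and have probability at least $cd^{-1/2}$. Hence $[\![\Theta_n-\Theta^\tau]\!]_{\rm op}^2\ge cd^{-1/2}/F$.

*Step 3: the term $F^{-1/2}$.* The same projection onto $a^2-1$ shows that the variance of $\mathbf 1^\top\Gamma\mathbf 1/n^2$, given the graph, is at least $2\,\mathbb E_{\mathcal H}\mu^4$. Since $\mathbb E_{\mathcal H}\mu=1/2$, this is at least $1/8$. Hence

$$[\![\Theta_n-\bar\Theta^\tau]\!]_{\rm op}^2\ge\mathbb E\big(\langle1,\Theta_n1\rangle-4\big)^2\ge\frac1{8F}.$$

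Steps 1 and 2 prove the first bound, and Steps 1 and 3 prove the second. ∎
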